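\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Xs}{X^\star}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}

\title{\Large\bf Plain Gradient Descent Completes Ill-Conditioned Matrices\\ from a Nearly Optimal Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on the factored squared loss for rectangular matrix completion, started at a small random point and run with no regularizer, projection or resampling. With high probability it converges linearly to a $\mu$-incoherent $n_1\times n_2$ matrix of rank $r$ and condition number $\kappa$ from $\mu r n\,\mathrm{polylog}(n\kappa)$ random entries, where $n=\max(n_1,n_2)$. The factors have $2r+O(\log n)$ columns and the step size is inverse polynomial. Any method needs order $\mu r n\log n$ entries, while earlier bounds for gradient descent are at least quadratic in $r$ and polynomial in $\kappa$.
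\end{abstract}

\section{Introduction}

The simplest way to fit a low rank model to an incomplete matrix is to write the unknown as a product of two thin factors, following Burer and Monteiro \cite{BM}, and run gradient descent on the squared error over the observed entries. How many observations this method needs has remained unclear.

Zheng and Lafferty \cite{ZL} studied it by lifting the problem to a positive semidefinite matrix. They proved linear convergence from $O(\mu r^2\kappa^2 n\max(\mu,\log n))$ entries for a version with three safeguards: a spectral initialization, a regularizer that balances the factors, and a projection that keeps them incoherent. They dropped the last two in their experiments, and conjectured that the regularizer is unnecessary and that the true sample size is linear in $nr$. Every method needs order $\mu rn\log n$ entries in the worst case \cite{CT}, so for general incoherent matrices the conjecture must be read up to logarithms. Sample sizes near this limit have since been reached by convex programs and by algorithms designed to remove one scale of singular values at a time. For gradient descent without regularizer or projection, the best bound we know is $O(\mu^2r^2\kappa^{14}n\log n)$ \cite{CLL}.

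We prove that gradient descent with all three safeguards removed recovers the matrix exactly from $\mu rn\,\mathrm{polylog}(n\kappa)$ entries, provided the factors have about twice as many columns as the rank. The bound is linear in $\mu r$, exponentially better in $\kappa$, and independent of the target accuracy. The rank need not be known exactly, and no gaps between singular values are assumed.

The condition number matters so little because gradient descent separates the scales by itself. At time $t$ it has fitted the singular values well above $1/t$, and the residual has size about $1/t$. The sampling error is a small fraction of the residual, so its accumulated effect grows only logarithmically in $t$. The difficulty is that the residual depends on the sample, and that a random start overlaps the weak singular vectors so slightly that a small error could erase the overlap. We handle both issues by expanding the entire trajectory in the sampling error and in the random signs of the initial rows.

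Section~\ref{sec:lift} describes the algorithm and the lifting. Section~\ref{sec:main} states the results and outlines the argument. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclude} lists what remains open. Complete proofs are in the appendices.

\section{Lifting, Factorization, and Gradient Descent}\label{sec:lift}

Put $n=\max(n_1,n_2)$ and $N=n_1+n_2$. For $Z\in\R^{N\times k}$, the blocks $Z_U$ and $Z_V$ consist of the first $n_1$ and last $n_2$ rows, and $Z_{(i)}$ is row $i$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $M^+$ for the pseudoinverse. The target $\Xs=U^\star\Sigma^\star V^{\star\T}$ has singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$.

\begin{defn}
$\Xs$ is $\mu$-incoherent if $\|U^\star\|_{2,\infty}^2\le\mu r/n_1$ and $\|V^\star\|_{2,\infty}^2\le\mu r/n_2$.
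\end{defn}

Each entry belongs to the observed set $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero. The loss is
\[
f(Z)=\frac1{2p}\|\mathcal P_\Omega(Z_UZ_V^\T-\Xs)\|_F^2 .
\]

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1: Plain gradient descent}\\
\textbf{input:} $\Omega$, the observed entries, $p$, width $k$, scale $\gamma$, step size $\eta$\\
\textbf{initialization:} $Z^0_U=\sqrt\gamma\,O$ and $Z^0_V=0$, where $O$ is a uniformly random $n_1\times k$ matrix with orthonormal columns, independent of $\Omega$\\
\textbf{repeat:} $Z^{j+1}=Z^j-\eta\nabla f(Z^j)$\\
\textbf{output:} $X^j=Z^j_UZ_V^{j\T}$}}
\end{center}

To lift the problem, define
\[
D=\begin{bmatrix}I_{n_1}&0\\0&-I_{n_2}\end{bmatrix},\qquad
\bar X=\begin{bmatrix}0&\Xs\\ X^{\star\T}&0\end{bmatrix},\qquad
R(Z)=\tfrac12(ZZ^\T-DZZ^\T D)-\bar X .
\]
The off-diagonal blocks of $R(Z)$ are the residual and its transpose. Let $\xi$ be the symmetric $N\times N$ matrix with zero diagonal blocks whose upper right block has entries $p^{-1}\mathbf 1\{(i,i')\in\Omega\}-1$. Let $\E(M)=\xi\circ M$ be the entrywise product. Then $\nabla f(Z)=(R+\E(R))Z$ with $R=R(Z)$.

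The matrix $Z^\T D\nabla f(Z)$ is antisymmetric, so gradient flow preserves the initial relation $Z^\T DZ=\gamma I$. Under that relation the flow reads
\begin{equation}\label{eq:ric}
\dot Z=(A+E)Z+\tfrac12Z(\gamma I-Z^\T Z),\qquad A=\bar X+\tfrac\gamma2(D-I),
\end{equation}
where $E=-\E(R(Z))$ is the sampling error.

\emph{Remarks.} (i) For general $Z$, the right side of \eqref{eq:ric} is the negative gradient of $f+\frac\lambda4\|Z^\T DZ-\gamma I\|_F^2$ at $\lambda=\frac12$. This is the regularizer of \cite{ZL}, recentered, at the value of $\lambda$ chosen there. It vanishes along our flow, so the algorithm never computes it. (ii) For any time-dependent $E$, equation \eqref{eq:ric} can be solved in terms of the linear equation $\dot W=(A+E)W$. Our analysis rests on this fact.

\section{Main Result: Convergence Analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
There are universal constants $c,c'$ with the following property. Let $\Xs$ be $\mu$-incoherent, of rank $r$ and condition number $\kappa$. Suppose the expected number of observations $m=pn_1n_2$ satisfies
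\[
m\ge\mu rn\log^{c}(8n\kappa).
\]
Run Algorithm~1 with $k=2r+\lceil3\log n\rceil$, $\gamma=\sigma_r/n$ and $\eta=(8n\kappa)^{-c'}/\sigma_1$. With probability at least $1-2n^{-3}$, the iterates $X^j$ converge linearly to $\Xs$. For every $\epsilon\in(0,1)$, they reach $\|X^j-\Xs\|_F\le\epsilon\sigma_r$ within $\mathrm{poly}(n\kappa)\log(2/\epsilon)$ steps.
\end{theorem}

This follows by taking $\tau=e$ in the next result, which allows any width $k\ge r$ and any smaller initial scale.

\begin{theorem}\label{thm:general}
There are universal constants $c_0,c_1,c_2$ with the following property. Let $\Xs$ be as above, $k\ge r$, $0<\gamma\le\sigma_r/n$ and $\tau\ge1$. Put $L=2+\log(n\sigma_1/\gamma)$ and suppose
\begin{equation}\label{eq:p}
1\ge p\ge\Big(\frac{\tau k}{k-r+1}\Big)^2\,\frac{\mu r+k}{n_1\wedge n_2}\,L^{c_0},
\qquad 0<\eta\sigma_1\le e^{-c_1L}.
\end{equation}
Let $j_0=\lceil c_2L/(\eta\gamma)\rceil$. With probability at least $1-n^{-3}-\tau^{-(k-r+1)}$,
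\[
\|X^j-\Xs\|_F\le\gamma\,(1-\eta\gamma/24)^{(j-j_0)/2}\qquad\text{for all }j\ge j_0 .
\]
\end{theorem}

\emph{Remarks.}
(i) The algorithm needs an upper bound on $r$ and crude bounds on $\sigma_1,\sigma_r$. It does not use $\mu$.
(ii) Any fixed fraction of extra columns gives a sample size linear in $r$.
(iii) At $k=r$, taking $\tau=\log n$ gives exact recovery with probability $1-o(1)$ from $\mu r^3n\,\mathrm{polylog}(n\kappa)$ entries. The polynomial dependence on $\kappa$ thus disappears at the exact width too. The extra $r^2$ comes from the condition number of a square Gaussian matrix.

\subsection{Proof Sketch}

Rescale so that $\sigma_1=1$. Let $\bar U=[U^\star;0]$ and $\bar V=[0;V^\star]$, and put
\[
P_\star=\bar U\bar U^\T+\bar V\bar V^\T,\qquad F_0=P_\star+N^{-1}(I-P_\star).
\]
After conditioning, the remaining randomness of the initialization is a matrix $SF_1$. Here $F_1=DF_1\in\R^{N\times k}$ is fixed, and $S$ is diagonal with independent uniform signs. Expanding the iterates produces expressions of the following kind.

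\begin{defn}
\emph{Cores} and \emph{factors} are random matrices with at most $N$ rows and columns, generated by these rules whenever dimensions match.
\begin{enumerate}
\item A deterministic matrix of operator norm at most one is a core. Products and transposes of cores are cores.
\item $F_0$ is an even factor and $SF_1$ is an odd factor. A factor times a core is a factor of the same parity.
\item If $F,F',F''$ are factors, so is $\E(FF'^\T)F''$. Its parity is the sum of the three parities.
\item If $F,F'$ are factors, $F^\T F'$ is a core. This product is \emph{mixed} if the parities differ.
\end{enumerate}
A product $FF'^\T$ of factors is a \emph{dyad}. An expression with $a$ occurrences of $\E$ and $o$ mixed products has \emph{degree} $a+o$.
\end{defn}

The first ingredient says that every occurrence of $\E$ is small, however deeply it is nested and although the sample is always the same. Every mixed product is small as well.

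\begin{lemma}\label{lem:moment}
Suppose $h_0\le h\le p$, $\|F_1\|\le1$, and
\[
\|F_0\|_{2,\infty}^2\le h,\qquad \|F_1\|_{2,\infty}^2\le h_0,\qquad
\big\|\diag\big(\|(F_0)_{(i)}\|\big)F_1\big\|^2\le h_0 .
\]
Then every square core $\mathsf d$ of degree $j=a+o$ satisfies
$|\mathbb E\tr\mathsf d|\le N(2j)^{6j}(h/p)^{a/2}h_0^{o/2}$.
\end{lemma}

Up to logarithms, $h$ is $(\mu r+k)/(n_1\wedge n_2)$ and $h_0$ is $k/n_1$. The factor $\sqrt{h/p}$ gives the linear dependence on rank. The factor $\sqrt{h_0}$ matches the initial overlap with the singular vectors, and keeps the sampling error from erasing it.

The second ingredient is a normed space of formal series of these expressions, in which $\E$ has small norm by construction. We solve \eqref{eq:ric} in this space and show that its residual is at most $L^Ce^{-\gamma t/2}/(1+t)$. We do not claim that the series converges when evaluated. We truncate it at a polylogarithmic degree $K$, where Lemma~\ref{lem:moment} still applies, and obtain a real curve that solves the equation with an error exponentially small in $K$. The negative curvature of $f$ along this curve has polylogarithmic integral, so the true iterates follow it. The outcome is the next lemma.

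\begin{lemma}\label{lem:arrive}
There is a universal $C_0$ such that, if $c_2$ is sufficiently large and $c_0,c_1$ are sufficiently large in terms of $c_2$, the following hold with the probability stated in Theorem~\ref{thm:general}. First, $\|Z^{j_0}\|_F\le e^{C_0L}$ and $\|R(Z^{j_0})\|\le e^{-c_2L/4}$. Second, every $Z$ with $\|Z-Z^{j_0}\|_F\le e^{-C_0L}$ satisfies
\begin{equation}\label{eq:local}
\|Z^\T DZ-\gamma I\|\le\gamma/2,\qquad f(Z)\ge\tfrac14\|Z_UZ_V^\T-\Xs\|_F^2 .
\end{equation}
\end{lemma}

A local gradient inequality then finishes the proof. The imbalance $\gamma I$ makes it valid even when $k>r$.

\begin{lemma}\label{lem:PL}
Let $\gamma\le\sigma_r/4$. If $Z$ satisfies \eqref{eq:local} and $\|Z_UZ_V^\T-\Xs\|_F\le p\sigma_r/4$, then $\|\nabla f(Z)\|_F^2\ge\gamma f(Z)/12$.
\end{lemma}

\section{Related Work}\label{sec:related}

Nuclear norm minimization was the first method analyzed for exact completion \cite{CR,CT}. Hariri \cite{H1} and Yan et al.\ \cite{Yan} recently showed that it attains the optimal order $\mu rn\log n$.

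For gradient descent on the factors, Sun and Luo \cite{SL}, Chen and Wainwright \cite{CW} and Zheng and Lafferty \cite{ZL} control incoherence explicitly. Ma et al.\ \cite{MWCC} removed that control for well-conditioned semidefinite matrices, using $O(\mu^3r^3n\log^3n)$ entries. Chen, Liu and Li \cite{CLL} obtained the rectangular bound quoted above. Small random initialization was analyzed by Kim and Chung \cite{KC} at rank one, and by Ma and Fattahi \cite{MF} for symmetric matrices with polynomial dependence on $r$ and $\kappa$. For regularized objectives, spurious local minima are excluded with $O(n\max(\mu r\log n,\mu^2r^2\kappa^2))$ entries in the square case \cite{GLM,CLM}. St\"oger and Zhu \cite{SZ} obtained $O(r\kappa^2n)$ for gradient descent with Gaussian measurements, which do not raise the issue of incoherence.

Weak dependence on $\kappa$ has come from algorithms that work in stages \cite{HW,JN}. Cai, Lu and You \cite{CLY} reach $O(\mu rn\log n\log(n\kappa))$ with Riemannian gradient descent after a multiscale initialization on separate subsamples. They also show that the usual spectral estimator needs a factor $\kappa^2$ to be accurate in their norm. Hariri \cite{H2} reaches $O(\mu rn\log n)$ with a spectral continuation scheme that reuses the sample. These bounds have fewer logarithms than ours. Our contribution is that ordinary gradient descent comes within logarithmic factors of them.

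Several ideas in the proof come from earlier work. Trace moments of repeated sampling operators go back to Cand\`es and Tao \cite{CT}, and operator norm bounds for the resulting graph sums to Mingo and Speicher \cite{MS}. Closest to our method, Hariri \cite{H2} uses a finite expansion in the mask and a trace contraction bound for nested masks. Lemma~\ref{lem:moment} without signs is a cruder bound of that kind; the gain from mixed products is what we add to treat a random start. The closed form solution of the factorization flow is known from work on linear networks \cite{Fuk,Tar}. So are the conservation law \cite{DHL}, the fitting of singular values in decreasing order \cite{Saxe}, and linear convergence through imbalance \cite{XDD}. Appendix~\ref{app:res} uses Levinson's method of asymptotic integration \cite{Lev} and the logarithmic bound for triangular truncation \cite{KP}.

\section{Conclusion}\label{sec:conclude}

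Gradient descent from a small random start needs no safeguards to complete an incoherent matrix from a number of entries within polylogarithmic factors of optimal. Three limitations remain. The power of the logarithm is large, and the logarithm contains $\kappa$. The step size is polynomially small, so the theorem does not explain the speed seen in practice. Finally, we prove linear dependence on $r$ only with a constant fraction of extra columns.

\appendix

\section{Technical Lemmas}

Throughout, $\sigma_1=1$. The constants $C,C_0,C_1,\dots$ are universal and do not depend on $c_0,c_1,c_2$; the value of $C$ may change between occurrences. We write $x\lesssim y$ for $x\le L^Cy$. Condition \eqref{eq:p} forces $n_1\wedge n_2\ge kL^{c_0}$. By taking $c_0$ large we may therefore assume that $n\ge8L^2$ and that $L$ exceeds any prescribed constant. Each of $n,1/p,1/\gamma,1/\sigma_r$ is at most $e^L$.

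\subsection{Proof of Lemma~\ref{lem:moment}}

\emph{Expansion.} We claim that
\begin{equation}\label{eq:expand}
\tr\mathsf d=\sum_{i:\mathcal V\to[N]}\ \prod_{xy\in\mathcal F}\xi_{i_xi_y}\prod_{x\in\mathcal V_1}S_{i_xi_x}\
\tr\Big(b_0\prod_{x\in\mathcal V}T_x(i_x)\,b_x\Big).
\end{equation}
Here $\mathcal V$ is an ordered set of vertices and the $b_x$ are deterministic contractions. Each $T_x(i)$ equals $\alpha_{(i)}^\T\alpha'_{(i)}$ for some $\alpha,\alpha'\in\{F_0,F_1\}$ depending on $x$. The set $\mathcal V_1$ of \emph{marked} vertices consists of those where exactly one of $\alpha,\alpha'$ is $F_1$. Finally, $\mathcal F$ is a forest on $\mathcal V$ with $a$ edges, and exactly $o$ of its trees have an odd number of marked vertices.

The claim follows by induction on the rules. Row $i$ of a factor has an expansion of the same form, with the trace replaced by a matrix product that begins with one row $\alpha_{(i)}$. Regard its free index as an extra vertex, the root. Row $i$ of $\E(FF'^\T)F''$ is $\sum_{i'}\xi_{ii'}F_{(i)}F'^\T_{(i')}F''_{(i')}$. So this rule merges the roots of $F'$ and $F''$ into an ordinary vertex and joins it by a new edge to the root of $F$. The rule $F^\T F'$ merges two roots and produces a tree without a root. Both rules act on disjoint forests, so no cycle appears. The parity of a factor is that of the number of rows of $F_1$ in its root tree. An unmarked vertex carries no sign because $S_{ii}^2=1$. This proves the claim. An isolated marked vertex is an odd tree, so $o\le|\mathcal V_1|\le2a+o$.

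\emph{Expectation.} Apply the moment-cumulant formula to the two scalar products in \eqref{eq:expand}. We obtain a sum over partitions of the edges into $b$ blocks of size at least two, and partitions of $\mathcal V_1$ into blocks of even size. Edges in a block must receive the same pair of indices, one on each side of the lifting. Marked vertices in a block must receive the same index. There are no constraints between different blocks.

A variable whose moments are bounded in absolute value by $u\le1$ has $s$th cumulant at most $us^s$ in absolute value. So an edge block of size $s$ contributes at most $p^{1-s}s^s$, and a sign block at most $s^s$. Fix also which endpoint of each edge lies in $[n_1]$. The number of choices, multiplied by the factors $s^s$, is at most $2^aa^{2a}(2j)^{4j}\le(2j)^{6j}$. Each choice carries the factor $p^{-(a-b)}$. It partitions $\mathcal V$ into $v$ classes on which the index is constant, and restricts the index of each class to a subset of $[N]$.

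\emph{Counting.} If $\mathcal F$ has $u$ trees, then $|\mathcal V|=a+u$. If the quotient graph has $u'$ components, then $v\le b+u'$. Every component contains an even number of marked vertices, hence an even number of odd trees. Thus $u-u'\ge o/2$ and
\begin{equation}\label{eq:count}
|\mathcal V|-v\ge a-b+o/2 .
\end{equation}

\emph{Contraction.} Read the matrix product in \eqref{eq:expand} from right to left, storing the index of each class in a separate tensor factor $\R^N$. The constrained sum becomes a product of operators. A singleton class contributes $\sum_iT_x(i)$, of norm at most one. In a larger class, the first, intermediate and last vertices contribute respectively
\[
\sum_iT_x(i)\otimes e_i,\qquad\sum_iT_x(i)\otimes e_ie_i^\T,\qquad\sum_iT_x(i)\otimes e_i^\T,
\]
tensored with identities. The first has squared norm $\|\sum_i\|\alpha_{(i)}\|^2\alpha'^\T_{(i)}\alpha'_{(i)}\|\le h$, and the last obeys the same bound. The intermediate one has norm at most $h$. At a marked vertex, the hypotheses improve each of these norms by a factor $\sqrt{h_0/h}$. No marked vertex is a singleton. By \eqref{eq:count}, the trace is therefore at most
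\[
Nh^{|\mathcal V|-v}(h_0/h)^{o/2}\le Nh^{a-b}h_0^{o/2}
\]
in absolute value. Since $a-b\ge a/2$ and $h\le p$, the lemma follows. \qed

\subsection{Series}

Let $K=\lceil L^{C_3}\rceil$, with $C_3$ fixed in Appendix~\ref{app:conv}, and put
\[
J=40\lceil L\rceil K,\qquad\theta=2(2J)^6\sqrt{h/p},\qquad\omega=2(2J)^6\sqrt{h_0}.
\]
Both $\theta$ and $\omega$ will be less than one. Give an expression the \emph{weight} $\theta^a\omega^o$.

The pair $(\Omega,S)$ lives on a finite probability space. A \emph{core series} is a formal power series $\sum_jz^jY_j$, where each $Y_j$ is a finite combination $\sum u_{\mathsf d}\mathsf d$ of cores of degree $j$. The coefficients $u_{\mathsf d}$ may be \emph{arbitrary random scalars}. Its norm is
\[
\nn Y=\sum_j\inf\Big\{\sum\|u_{\mathsf d}\|_{L^\infty}\,\mathrm{weight}(\mathsf d):\ Y_j=\sum u_{\mathsf d}\mathsf d\Big\}.
\]
A \emph{factor series} is a pair $(F_e,F_o)$ of such series, built from even and odd factors. A \emph{dyad series} is a quadruple $(M_{ee},M_{eo},M_{oe},M_{oo})$, indexed by the parities of the two factors. The norms of the parts are added. Expressions of a fixed degree are uniformly bounded, so each infimum is a norm on a finite dimensional space. Series of finite norm therefore form Banach spaces.

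Extend the operations multilinearly, keeping track of degree and parity. For example,
\[
F^\T F'=F_e^\T F'_e+F_o^\T F_o'+z(F_e^\T F'_o+F_o^\T F'_e),\qquad (FF'^\T)F''=F(F'^\T F'').
\]
The operator $\E(M)$ acts on $(F_e,F_o)$ as $z\left[\begin{smallmatrix}H_0&H_1\\H_1&H_0\end{smallmatrix}\right]$, where $H_0=\E(M_{ee}+M_{oo})$ and $H_1=\E(M_{eo}+M_{oe})$. This is ordinary matrix algebra over a commutative ring, with transposes taken for the symmetric form $\left[\begin{smallmatrix}I&zI\\zI&I\end{smallmatrix}\right]$. In particular $\E(M)$ has transpose $\E(M^\T)$. For a polynomial series $Y$, let $\ev Y$ be the random matrix obtained by setting $z=1$ and adding the parts. Evaluation respects all the operations.

The following facts are immediate from the definitions.
\begin{itemize}
\item All products are submultiplicative. A mixed product gains a factor $\omega$, and $\nn{\E(M)F}\le\theta\nn M\,\nn F$.
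\item A deterministic core has norm at most its operator norm. So does a deterministic factor or dyad supported on the range of $P_\star$; we regard these as even and of degree zero.
\item The vector $e_i=F_0(F_0^{-1}e_i)$ has norm at most $N$. So any random $N\times N$ matrix with entries bounded by $u$ is a dyad series of type $ee$, degree zero, and norm at most $N^4u$.
\item $D$ acts isometrically, since $DF_0=F_0D$, $DSF_1=SF_1$ and $D\E(M)=\E(DM)$.
\end{itemize}

Let $\omega\le w\le1$. Split an operator $O$ on factor series into its parity preserving and parity changing parts $O_=$ and $O_{\neq}$. For operators and for dyad series respectively, set
\[
|O|_w=\nn{O_=}+\nn{O_{\neq}}/w,\qquad\nn M_w=\nn M+\nn{M-M_{ee}}/w .
\]
The norm $|\cdot|_w$ is submultiplicative and decreases as $w$ increases. We have $|\E(M)|_w\le\theta\nn M_w$. Multiplication by a series $M$ of type $ee$ satisfies $|M|_w\le2\nn M$.

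\begin{lemma}\label{lem:eval}
Let $Y$ be a series supported on degrees in $[j_1,j_2]$. Let $q\ge1$ be an integer with $2q(j_2+2)+1\le J$. Then
\[
\big(\mathbb E\|\ev Y\|^{2q}\big)^{1/2q}\le N^{2/q}\,2^{-j_1}\nn Y .
\]
For a dyad series, $\E(\ev Y)$ obeys the same bound multiplied by $\theta$.
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat one expression $\mathsf d$. For a core or factor, apply Lemma~\ref{lem:moment} to $(\mathsf d^\T\mathsf d)^q$. For a dyad or its image under $\E$, use
$\|\mathsf d\|^{2q}\le N^2\tr F_0^\T(\mathsf d^\T\mathsf d)^qF_0$.
In each case we have a core of degree at most $J$. Each $\E$ in it costs at most $\theta/2$, and each mixed product at most $\omega/2\le1$.
\end{proof}

\begin{lemma}\label{lem:schur}
Let $\nu_a,\bar\nu_b$ be real numbers for $a,b\le r$, and let $u\ge0$. Entrywise multiplication by $e^{-u|\nu_a-\bar\nu_b|}\mathbf 1\{\nu_a<\bar\nu_b\}$ has norm at most $C\log(2r)$ on $r\times r$ core series. The same holds with the complementary indicator.
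\end{lemma}

\begin{proof}
For a standard Cauchy variable $y$, we have $e^{-u|\nu_a-\bar\nu_b|}=\mathbb E\cos(uy(\nu_a-\bar\nu_b))$. Expanding the cosine gives two terms, each a left and right multiplication by diagonal contractions.

For the indicator, label the distinct values in increasing order by binary strings of length $\lceil\log_22r\rceil$, and sum over the first position where two labels differ. Each summand selects some rows and columns and requires equal prefixes. Equality of prefixes is the average of $s_as_b$, where independent signs are assigned to the prefixes. So each summand has norm at most one.
\end{proof}

From now on, $\Ot(y)$ denotes a series of norm $\lesssim y$.

\section{Initialization}\label{app:init}

Generate $O$ as $G(G^\T G)^{-1/2}$, where $G$ has independent $\mathcal N(0,1/n_1)$ entries. We may write
\[
G=U^\star B+(I-U^\star U^{\star\T})S'G'.
\]
Here $B\in\R^{r\times k}$ and $G'\in\R^{n_1\times k}$ have such entries, $S'$ is the upper left block of $S$, and all three are independent. Rotating the initial columns rotates all iterates and leaves $X^j$ unchanged. So we may assume $B=[B_1,0]$ with $B_1$ square. Put
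\[
F_1=\tfrac12[G';0],\qquad h_0=C(k+\log n)/n_1,\qquad h=h_0+2\mu r/(n_1\wedge n_2).
\]

We use standard bounds for a Gaussian matrix $\mathsf G\in\R^{n_1\times k}$ with unit variances \cite{HMT}. Its singular values lie in $\sqrt{n_1}\pm(\sqrt k+u)$, except with probability $2e^{-u^2/2}$. For fixed $M$, we have $\|M\mathsf G\|\le\|M\|_F+\|M\|(\sqrt k+u)$, except with probability $e^{-u^2/2}$. Since $\|F_0\|_F^2\le2r+1$, with probability at least $1-n^{-4}$ the hypotheses of Lemma~\ref{lem:moment} hold, and also
\[
\|B_1\|\le\sqrt{h_0},\qquad\|G'^\T G'-I\|\le\sqrt{h_0}.
\]
Moreover, except with probability $\tau^{-(k-r+1)}$,
\[
\|B_1^{-1}\|\le\frac{e\tau\sqrt{kn_1}}{k-r+1}.
\]
This is \cite[Proposition~A.3]{HMT} for $r\ge2$ and the chi-square lower tail bound for $r=1$. We condition on $B,G'$ with these properties.

The positive eigenvalues of $A$ are $\nu_a=(\sigma_a^2+\gamma^2/4)^{1/2}-\gamma/2\in[\sigma_a/2,\sigma_a]$. The corresponding eigenvectors are $\cos\phi_a\,\bar Ue_a+\sin\phi_a\,\bar Ve_a$, where $0<\phi_a\le\pi/4$ and
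\begin{equation}\label{eq:angle}
(2\nu_a+\gamma)\cos\phi_a\sin\phi_a=\sigma_a .
\end{equation}
Collect them in $P\in\R^{N\times r}$, and put $\Lambda=\diag(\nu_a)$ and $P_\perp=I-PP^\T$. The other eigenvalues on the range of $P_\star$ are $-\nu_a-\gamma$. On its complement, $A=\frac\gamma2(D-I)$. This decomposition also holds for the action on factor series, and gives
\begin{equation}\label{eq:semigroup}
|e^{uA}P_\perp|_\omega\le C,\qquad\nn{(I-D)e^{uA}P_\perp}\le Ce^{-\gamma u}\qquad(u\ge0).
\end{equation}

Let $\beta=(P^\T\bar UB_1)^{-1}$, so that $\|\beta^{-1}\|\le\omega$. We have $\theta,\omega\ge n^{-1/2}$, while \eqref{eq:p} gives
\begin{equation}\label{eq:small}
\theta\omega\|\beta\|+\omega\le(2J)^{12}L^{C-c_0/2}.
\end{equation}
From here on $G$ denotes the factor series
\[
G=\bar U[B_1,0]+G_\perp,\qquad G_\perp=2SF_1-\bar U(\bar U^\T 2SF_1),
\]
which evaluates to the Gaussian matrix above, padded with zeros. It has norm at most $C$, its even part is $\Ot(\omega)$, and $DG=G$. Also,
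\begin{equation}\label{eq:G}
\begin{gathered}
P^\T G=[\beta^{-1},0],\qquad P^\T G_\perp=0,\qquad AG_\perp=0,\\
G=G_\perp+\Ot(\omega),\qquad G_\perp^\T G_\perp=I+\Ot(\omega).
\end{gathered}
\end{equation}
Define $Z(0)=\sqrt\gamma\,G(G^\T G)^{-1/2}$ by the binomial series.

\section{Decay of the Residual}\label{app:res}

Set
\[
\rho(t)=\frac{e^{-\gamma t/2}}{1+t},\qquad w(t)=\min(1,\omega e^{\nu_rt}).
\]
No constant in this appendix depends on $K$.

\begin{lemma}\label{lem:res}
There are universal $C_1,C_2$ with the following property. Let $0<t\le L^{3/2}/\gamma$ and $\delta\ge n^{-1/2}$, and suppose $\eps:=\delta\omega\|\beta\|+\omega\le L^{-C_2}$. Let $E(s)$, $0\le s\le t$, be piecewise continuous operators on factor series that commute with right multiplication by core series and satisfy $|E(s)|_{w(s)}\le\delta\rho(s)$. If $Z$ solves \eqref{eq:ric} on $[0,t]$ starting from $Z(0)$, then
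\[
\nn{R(Z(t))}_{w(t)}\le L^{C_1}\rho(t).
\]
If $\gamma t>1$, there is also a symmetric dyad series $\Pi$, supported in the upper left block, with $\nn\Pi\le L^{C_1}$ and $\Pi Z(t)=\frac12(I+D)Z(t)$.
\end{lemma}

We first reduce to a linear equation. We then construct a good basis of its solutions and invert a Gram matrix in that basis.

Note that $\delta\le\eps$, $\|\beta\|\le n$ and $\int_0^t\rho\lesssim1$. Call a term \emph{negligible} if its norm is at most $e^{-L^2+CL}$. Since $\rho(t)\ge e^{-L^{3/2}}$, such terms can be absorbed in all the error bounds below. We have $\|\Lambda e^{-u\Lambda/2}\|\le C/(1+u)$ and $\gamma\le\nu_r/2$, so
\begin{equation}\label{eq:kernel}
\int_0^t\|\Lambda e^{-u\Lambda}\|\,du\lesssim1,\qquad
\int_0^t\rho(s)\|\Lambda e^{-3(t-s)\Lambda/4}\|\,ds\le\int_0^t\frac{Ce^{-\gamma t/2}\,ds}{(1+s)(1+t-s)}\lesssim\rho(t).
\end{equation}

Call an index $a\le r$ \emph{fitted} if $\nu_at\ge4L^2$. A subscript $1$ selects the fitted indices. A subscript $2$ selects the other indices in $[k]$. Empty blocks are omitted. If some $a\le r$ is not fitted, then $\gamma t\le8L^2/n\le1$.

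\subsection{Reduction to a Linear Equation}

Let $\dot\Psi=\frac12\Psi(\gamma I-Z^\T Z)$ with $\Psi(0)=\sqrt\gamma(G^\T G)^{-1/2}$. Then $\Psi$ is invertible, and $W=Z\Psi^{-1}$ solves
\begin{equation}\label{eq:lin}
\dot W=(A+E)W
\end{equation}
with $W(0)=G$. The series $\mathcal G=(\Psi\Psi^\T)^{-1}$ satisfies $\dot{\mathcal G}=-\gamma\mathcal G+W^\T W$. Hence
\begin{equation}\label{eq:closed}
ZZ^\T=W\mathcal G^{-1}W^\T,\qquad
\mathcal G(t)=\frac{e^{-\gamma t}}\gamma G^\T G+\int_0^te^{-\gamma(t-s)}W(s)^\T W(s)\,ds .
\end{equation}

Let $\Phi(s,u)$ be the solution operator of $\dot y=(A+P_\perp E)y$ from time $u$ to time $s\ge u$, composed with $P_\perp$. Its Dyson series and \eqref{eq:semigroup} give $|\Phi(s,u)-e^{(s-u)A}P_\perp|_{w(s)}\lesssim\delta$. For a path $x$ of core series, define
\[
\mathcal Yx(s)=\int_0^s\Phi(s,u)E(u)Px(u)\,du,\qquad\mathcal Lx=P^\T E\,(Px+\mathcal Yx).
\]
A path $Px+y$ with $P^\T y=0$ solves \eqref{eq:lin} exactly when
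\begin{equation}\label{eq:xy}
y(s)=\Phi(s,0)y(0)+\mathcal Yx(s),\qquad
\dot x=\Lambda x+\mathcal Lx+P^\T E(s)\Phi(s,0)y(0).
\end{equation}

\subsection{Two Families of Solutions}

\emph{Growing solutions.} Put $\bar\nu_b=\min(\nu_b,L^2/t)$ and $\bar\Lambda=\diag(\bar\nu_b)$. For $r\times r$ paths define
\[
(\mathcal K\varphi)_{ab}(s)=
\begin{cases}
-\int_s^te^{\nu_a(s-u)}\varphi_{ab}(u)\,du,&\nu_a\ge\bar\nu_b,\\[2pt]
\phantom{-}\int_0^se^{\nu_a(s-u)}\varphi_{ab}(u)\,du,&\nu_a<\bar\nu_b.
\end{cases}
\]
Then $x=\mathcal K\varphi$ solves $\dot x=\Lambda x+\varphi$. Introduce
\[
\mathcal N(x)=\sup_{s\le t}\nn{x(s)e^{(t-s)\bar\Lambda}},\qquad
\mathcal I(x)=\int_0^t\rho(s)\,\nn{x(s)e^{(t-s)\bar\Lambda}}\,ds\lesssim\mathcal N(x).
\]
After this weighting, the kernels of $\mathcal K$ are the multipliers of Lemma~\ref{lem:schur}. Therefore
\[
\mathcal N(\mathcal Yx)\lesssim\delta\,\mathcal I(x),\qquad\mathcal N(\mathcal K\mathcal Lx)\lesssim\delta\,\mathcal I(x).
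\]
The odd part of $\mathcal Yx$ gains a further factor $w(t)$, because $P$ is even.

Let $x^\circ(s)=e^{-(t-s)\Lambda}$. A Neumann series solves $x^\I=x^\circ+\mathcal K\mathcal Lx^\I$, and $W^\I=Px^\I+\mathcal Yx^\I$ solves \eqref{eq:lin}. The maps $\mathcal K,\mathcal L,\mathcal Y$ commute with right multiplication by a deterministic diagonal matrix $\Theta$. Thus
\[
\mathcal N\big((W^\I-Px^\circ)\Theta\big)\lesssim\delta\,\mathcal I(x^\circ\Theta).
\]
Take first $\Theta=I$. Then take $\Theta=\Lambda$ on the fitted indices and zero elsewhere, and use \eqref{eq:kernel}. Uniformly in $s\le t$, this gives
\begin{equation}\label{eq:WI}
W^\I(s)=Pe^{-(t-s)\Lambda}+\Ot(\delta),\qquad
W^\I_1(s)=P_1e^{-(t-s)\Lambda_1}+\Ot(\delta\rho(t))\Lambda_1^{-1}.
\end{equation}
The odd parts of both errors gain a factor $w(t)$. At $s=0$ the weighted bound gives $x^\I(0)=e^{-t\Lambda}+\Ot(\delta)e^{-t\bar\Lambda}$. Since $\|e^{-t\bar\Lambda}-e^{-t\Lambda}\|\le e^{-L^2}$,
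\begin{equation}\label{eq:xI}
x^\I(0)=(I+\Ot(\delta))e^{-t\Lambda}+\text{negligible}.
\end{equation}
As $W^\I(0)=Px^\I(0)$, linearity shows that $x^\I(t)=I+\Ot(\delta)$ is a left multiple of $x^\I(0)$. These are square matrices over a commutative ring, so $x^\I(0)$ is invertible.

\emph{Bounded solutions.} Next solve \eqref{eq:xy} with $y(0)=P_\perp G$ and $x(t)=0$, that is,
\[
x(s)=-\int_s^te^{(s-u)\Lambda}\big[\mathcal Lx(u)+P^\T E(u)\Phi(u,0)G\big]\,du .
\]
The even part of $G$ is $\Ot(\omega)$. Its odd part must either change parity under $E(u)\Phi(u,0)$ or enter a mixed product with $P$. Hence
\[
P^\T E(u)\Phi(u,0)G=\Ot\big(\delta\rho(u)w(u)\big).
\]
The weight $w$ is nondecreasing, and $e^{-\nu_r(u-s)}w(u)\le w(s)$ for $u\ge s$. The equation is therefore a contraction in the norm $\sup_s\nn{x(s)}/w(s)$. Its solution satisfies $x^\II(s)=\Ot(\delta w(s))$. Let $W^\II$ be the corresponding solution of \eqref{eq:lin}. By \eqref{eq:G},
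\begin{equation}\label{eq:WII}
W^\II(s)=G_\perp+\Ot(\eps),\qquad x^\II(0)=\Ot(\delta\omega).
\end{equation}
Variation of constants gives
\[
x^\II(s)=-\int_s^te^{(s-u)\Lambda}P^\T EW^\II\,du,\qquad
W^\II(t)=e^{tA}P_\perp G+\int_0^te^{(t-u)A}P_\perp EW^\II\,du .
\]
With \eqref{eq:semigroup} and $W^\II=\Ot(1)$, these imply
\begin{equation}\label{eq:late}
x^\II(s)=\Ot(\delta e^{-\gamma s/2}),\qquad(I-D)W^\II(t)=\Ot(e^{-\gamma t/2}).
\end{equation}

\emph{Matching the initial value.} Define the invertible $k\times k$ series $\Gamma$ and its deterministic counterpart $\Gamma^\circ$ by
\[
\Gamma=\Big(I-\begin{bmatrix}\beta x^\II(0)\\0\end{bmatrix}\Big)^{-1}\diag(\beta x^\I(0),I),\qquad
\Gamma^\circ=\diag(\beta e^{-t\Lambda},I).
\]
By \eqref{eq:xI}, \eqref{eq:WII} and $\|\beta^{-1}\|\le\omega$,
\begin{equation}\label{eq:Gamma}
\Gamma=(I+\Ot(\eps))\Gamma^\circ+\text{negligible}.
\end{equation}
In particular the fitted columns $\Gamma_1$ are negligible. The definition of $\Gamma$ gives $P^\T G\Gamma=[x^\I(0),0]+x^\II(0)\Gamma$. So the identity
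\[
\widehat W(s):=W(s)\Gamma=[W^\I(s),0]+W^\II(s)\Gamma
\]
holds at $s=0$, and hence for all $s\le t$. By \eqref{eq:closed},
\[
Z(t)Z(t)^\T=\widehat W(t)\,\Sigma^{-1}\widehat W(t)^\T,\qquad\Sigma=\Gamma^\T\mathcal G(t)\Gamma .
\]

\subsection{Proof of Lemma~\ref{lem:res}}

Write $\rho=\rho(t)$ and $\zeta=\gamma+1/(1+t)$. Then
\[
\int_0^te^{-\gamma(t-s)}ds\le2/\zeta,\qquad\rho\le\zeta e^{-\gamma t/2}\lesssim\rho,\qquad\zeta\|\Lambda_1^{-1}\|\le2 .
\]

\emph{The fitted block.} Since $\Gamma_1$ is negligible, $\widehat W_1$ obeys the second estimate in \eqref{eq:WI}. Inserting it in \eqref{eq:closed} and using \eqref{eq:kernel} gives
$\Sigma_{11}=(2\Lambda_1+\gamma)^{-1}+\Lambda_1^{-1}\Ot(\delta\rho)\Lambda_1^{-1}$.
A Neumann series yields
\begin{equation}\label{eq:S11}
\Sigma_{11}^{-1}=2\Lambda_1+\gamma+\Ot(\delta\rho).
\end{equation}

\emph{The remaining block.} Let $\widehat P(s)=[Pe^{-(t-s)\Lambda},0]$, and define the deterministic matrix
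\[
H=\Big(\gamma^{-1}\Gamma_2^{\circ\T}\Gamma^\circ_2+\int_0^te^{-\gamma(t-s)}\widehat P_2(s)^\T\widehat P_2(s)\,ds\Big)^{-1/2}.
\]
Clearly $\|\Gamma_2^\circ H\|\le\sqrt\gamma$. We also have $\|H\|\lesssim\sqrt\zeta$. Indeed, the matrix in parentheses is block diagonal and equals $I/\gamma$ on the last $k-r$ indices. On the unfitted indices $a\le r$, the integral is at least $t/(CL^2)$. If $t\le1$, the first term is at least $1/(C\gamma)$ there, since $\|\beta^{-1}\|\le1$.

By \eqref{eq:WI}, \eqref{eq:WII} and \eqref{eq:Gamma},
\[
\Gamma_2H=\Gamma_2^\circ H+\Ot(\eps\sqrt\gamma),\qquad
\widehat W_2(s)H=\widehat P_2(s)H+G_\perp\Gamma_2^\circ H+\Ot(\eps\sqrt\zeta).
\]
In particular $\widehat W_2(s)H=\Ot(\sqrt\zeta)$. Substitute in \eqref{eq:closed}, and use \eqref{eq:G} together with $e^{-\gamma t}/\gamma+\int_0^te^{-\gamma(t-s)}ds=1/\gamma$. We obtain
\[
H\Sigma_{22}H=I+\Ot(\eps).
\]

\emph{The cross block.} We have $P_1^\T\widehat W_2(s)H=\Ot(\delta\sqrt\zeta\,e^{-\gamma s/2})$. For the contribution of $W^\II$, this is \eqref{eq:late}. The contribution of $W^\I$ is $\Ot(\delta\sqrt\zeta)$ and is present only when $\gamma t\le1$. So \eqref{eq:WI} and \eqref{eq:kernel} give
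\[
\Sigma_{12}H=\Lambda_1^{-1}\Ot(\delta\sqrt\zeta\,e^{-\gamma t/2}),\qquad
\Sigma_{11}^{-1}\Sigma_{12}H=\Ot(\delta\sqrt\zeta\,e^{-\gamma t/2}).
\]
Thus $H(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})H=I+\Ot(\eps)$. Block inversion shows that, at time $t$,
\begin{equation}\label{eq:two}
ZZ^\T=\widehat W_1\Sigma_{11}^{-1}\widehat W_1^\T+F(I+\Ot(\eps))F^\T,\qquad
F=\widehat W_2H-\widehat W_1\Sigma_{11}^{-1}\Sigma_{12}H .
\end{equation}

\emph{The residual.} By \eqref{eq:WI} and \eqref{eq:S11}, the first term in \eqref{eq:two} differs from $P_1(2\Lambda_1+\gamma)P_1^\T$ by $\lesssim\delta\rho$ in the norm $\nn\cdot_{w(t)}$. By \eqref{eq:angle}, the off-diagonal blocks of the latter matrix are exactly the fitted part of $\bar X$. The rest of $\bar X$ has type $ee$. It is present only when $\gamma t\le1$, and its norm is at most $\min(1,8L^2/t)\lesssim\rho$.

In the second term, $F=\Ot(\sqrt\zeta)$. If $\gamma t\le1$, this term is therefore $\Ot(\rho)$. If $\gamma t>1$, all $a\le r$ are fitted, and \eqref{eq:late} gives $(I-D)F=\Ot(\sqrt\zeta\,e^{-\gamma t/2})$. So its off-diagonal blocks are again $\Ot(\rho)$.

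It remains to check the parity of the second term when $w(t)<1$. In that case $t\le L/\nu_r$, so $\gamma t\le1$ and $\gamma\le\sigma_r/n\lesssim\omega^2\zeta$. Hence $W^\II\Gamma_2H=\Ot(\sqrt\gamma)=\Ot(\omega\sqrt\zeta)$. Together with the parity statement after \eqref{eq:WI}, this shows that the odd part of $F$ is $\Ot(w(t)\sqrt\zeta)$. The residual bound follows.

\emph{The projector.} If $\gamma t>1$, then $\widehat W(t)=[P,G_{\perp,2}]+\Ot(\eps)$. Let $Y=\frac12(I+D)\widehat W(t)$. Then $Y^\T Y=\diag(\cos^2\phi_1,\dots,\cos^2\phi_r,I)+\Ot(\eps)$ has an inverse of bounded norm. Since $Z=\widehat W\Gamma^{-1}\Psi$, the series $\Pi=Y(Y^\T Y)^{-1}Y^\T$ has the required properties. \qed

\section{Linear Convergence}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:arrive}}

Let $T=j_0\eta$. For $c_0$ large, $1/\gamma<T\le L^{3/2}/\gamma\le e^{2L}$.

\emph{Step 1: the iterates as a perturbed flow.} On any ball of radius $e^{CL}$, the first two derivatives of $f$ are bounded by $e^{C'L}$, with $C'$ depending only on $C$. For $c_1$ large, the descent lemma, Cauchy--Schwarz and induction give
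\[
f(Z^{j+1})\le f(Z^j)-\tfrac\eta2\|\nabla f(Z^j)\|_F^2,\qquad\|Z^j-Z^0\|_F^2\le2j\eta f(Z^0)\qquad(j\le j_0).
\]
So $\|Z^j\|_F\le e^{CL}$ for every outcome of $(\Omega,S)$.

Let $Z^{\rm lin}(t)$ interpolate linearly between the iterates at times $j\eta$, and put $Q=Z^{{\rm lin}\T}DZ^{\rm lin}$. On the $j$th interval, $\dot Q=2(t-j\eta)\nabla f(Z^j)^\T D\nabla f(Z^j)$. Thus $\|\dot Q\|$ and $\|Q-\gamma I\|$ are at most $\eta e^{CL}$. Define
\[
\check Z=Z^{\rm lin}(Q/\gamma)^{-1/2},\qquad\Xi=\tfrac{d}{dt}\check Z+\nabla f(\check Z).
\]
Then $\check Z^\T D\check Z=\gamma I$, the matrix $\check Z^\T D\Xi$ is antisymmetric, and $\|\check Z-Z^{\rm lin}\|+\|\Xi\|\le\eta e^{CL}$. The matrix
\[
E_0=\gamma^{-1}(\Xi\check Z^\T-\check Z\Xi^\T)D+\gamma^{-2}\check Z(\Xi^\T D\check Z)\check Z^\T D
\]
satisfies $E_0\check Z=\Xi$ and $E_0^\T D+DE_0=0$. So $\check Z$ starts at $Z^0$ and solves
\begin{equation}\label{eq:pert}
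\dot Z=\big(-R(Z)-\E(R(Z))+E_0(t)\big)Z .
\end{equation}
Regard $E_0(t)$ as a given dyad series of type $ee$ and degree zero. This is legitimate because coefficients may be random. Its norm is at most $\eta e^{CL}\le\theta\rho(T)$, once $c_1$ is large in terms of $c_2$.

\emph{Step 2: the series solution.} Solve \eqref{eq:pert} in the Banach space of factor series, starting from $Z(0)$. The operators $R$ and $\E(R)$ are symmetric and anticommute with $D$. With $E_0^\T D+DE_0=0$, this shows that $Z^\T DZ=\gamma I$ is preserved. Hence $Z$ solves \eqref{eq:ric} with $E=-\E(R(Z))+E_0$.

Initially $R=-\bar X$, which has type $ee$ and norm at most one. Suppose $\nn{R(Z(s))}_{w(s)}\le2L^{C_1}\rho(s)$ on $[0,t]$. Then $|E(s)|_{w(s)}\le\delta\rho(s)$ with $\delta=4L^{C_1}\theta$. By \eqref{eq:small}, Lemma~\ref{lem:res} applies if $c_0$ is large in terms of $C_1,C_2,C_3$. It improves the assumed bound by a factor of two. Gr\"onwall's inequality in \eqref{eq:pert} also bounds $\nn{Z(t)}$, which excludes blow-up. By continuity, the solution exists on $[0,T]$ and
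\begin{equation}\label{eq:boot}
\nn{R(Z(t))}\le L^{C_1}\rho(t),\qquad\nn{Z(t)}\le\exp(L^{C_1+2}).
\end{equation}
Fix $C_3=C_1+4$.

\emph{Step 3: truncation.} Let $Z_K$ be the part of $Z$ of degree at most $K$, and put $\widetilde Z=\ev Z_K$. No operation lowers degree. So $\widetilde Z$ solves \eqref{eq:pert} up to a defect $\mathsf e(t)$, which is the evaluation of a series supported on degrees in $(K,3K+1]$. By \eqref{eq:boot}, that series has norm at most $\exp(4L^{C_1+2})$. Likewise $R(Z_K)$ agrees with $R(Z)$ through degree $K$, and its higher part obeys the same norm bound.

Apply Lemma~\ref{lem:eval} with $q=\lceil L\rceil$, then Minkowski's inequality in time, then Markov's inequality. Each of the following bounds fails with probability at most $e^{-6L}$:
\begin{gather*}
\int_0^T\|\mathsf e\|_F\,dt\le2^{-K/2},\qquad
\int_0^T\|R(\widetilde Z)+\E(R(\widetilde Z))\|\,dt\le CL^{C_1+1},\\
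\|R(\widetilde Z(T))\|\le CL^{C_1}\rho(T)+2^{-K/2},\qquad
\|2\bar U^\T SF_1\|\le\tfrac18 .
\end{gather*}
With $B'=2\bar U^\T SF_1$ viewed as an ordinary matrix, the series $G^\T G$ equals $B^\T B+G'^\T G'-z^2B'^\T B'$. On the last event it is within $1/2$ of $I$ for complex $|z|\le2$. Cauchy's estimate then gives $\|\widetilde Z(0)-Z^0\|\le C2^{-K}$.

The Hessian of $f$ at a real point $Z$ is a positive semidefinite term plus a term of norm at most $\|R(Z)+\E(R(Z))\|$. Therefore $d(t)=\|\check Z-\widetilde Z\|_F$ satisfies, almost everywhere while $d\le1$,
\[
\dot d\le\big(\|R(\widetilde Z)+\E(R(\widetilde Z))\|+e^{CL}d+\|E_0\|\big)\,d+\|\mathsf e\|_F .
\]
Gr\"onwall's inequality and continuity give $d\le2^{-K/4}$ on $[0,T]$. Hence
\begin{equation}\label{eq:track}
\|Z^{j_0}-\widetilde Z(T)\|_F\le\eta e^{CL}+2^{-K/4}.
\end{equation}
Since $\rho(T)\le e^{-c_2L/2}$, we get $\|R(Z^{j_0})\|\le e^{-c_2L/4}$. For $C_0$ large, the bound on $\|Z^{j_0}\|_F$ and the first inequality in \eqref{eq:local} follow from Step~1.

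\emph{Step 4: the lower bound on $f$.} Take $\Pi$ from Lemma~\ref{lem:res} at time $T$. Let $\Pi_K$ be its truncation at degree $K$, and let $\widetilde\Pi$ be the upper left block of $\ev\Pi_K$, a symmetric matrix. The series $\Pi_KZ_K(T)-\frac12(I+D)Z_K(T)$ is supported on degrees in $(K,2K+1]$. As in Step~3, except with probability $2e^{-6L}$,
\begin{equation}\label{eq:Pi}
\|\widetilde\Pi\|\le CL^{C_1},\qquad\|(\widetilde\Pi-I)\widetilde Z_U(T)\|\le2^{-K/2}.
\end{equation}

Identify $n_1\times n_2$ matrices with upper right blocks, and define
\[
\mathcal S(M,M')=\widetilde\Pi M+M'V^\star V^{\star\T},\qquad\text{so that}\qquad
\mathcal S\mathcal S^*(M)=\widetilde\Pi^2M+MV^\star V^{\star\T}.
\]
The operator $\mathcal S^*\E\mathcal S$ is symmetric for the Frobenius inner product. With $q=\lceil L\rceil$,
\[
\|\mathcal S^*\E\mathcal S\|^{2q}\le\tr(\mathcal S\mathcal S^*\E)^{2q}
=\sum_{i,i'}e_i^\T\big[(\mathcal S\mathcal S^*\E)^{2q}(e_ie_{i'}^\T)\big]e_{i'} .
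\]
The product of $\E(M)$ with a dyad, on either side, is again a dyad. So $\mathcal S\mathcal S^*\E$ is the evaluation of a map on dyad series with norm at most $2L^{2C_1}\theta$, which raises degrees by at most $2K+2$. Each summand above is thus the evaluation of a scalar core series of degree at most $12qK$ and norm at most $N^4(2L^{2C_1}\theta)^{2q}$. By the second moment case of Lemma~\ref{lem:eval}, the sum has expectation at most $N^8(2L^{2C_1}\theta)^{2q}$. For $c_0$ large, Markov's inequality gives $\|\mathcal S^*\E\mathcal S\|\le1/4$, except with probability $e^{-6L}$.

Now let $\|Z-Z^{j_0}\|_F\le e^{-C_0L}$, and let $P_U$ project onto the column space of $Z_U$. We have $Z_U^\T Z_U\succeq Z^\T DZ\succeq\gamma I/2$. So \eqref{eq:track} and \eqref{eq:Pi} give $\|(\widetilde\Pi-I)P_U\|\le p/20$ for $C_0$ large.

Put $\Delta=Z_UZ_V^\T-\Xs$. The rows of $(I-P_U)\Delta=-(I-P_U)\Xs$ lie in the span of $V^\star$. Thus $\Delta$ differs from $\mathcal S(P_U\Delta,(I-P_U)\Delta)$ by at most $p\|\Delta\|_F/20$ in Frobenius norm. Since $|\xi_{ii'}|\le1/p$,
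\[
2f(Z)=\|\Delta\|_F^2+\langle\Delta,\E(\Delta)\rangle\ge\big(1-\tfrac14-\tfrac3{20}\big)\|\Delta\|_F^2\ge\tfrac12\|\Delta\|_F^2 .
\]
The failure probabilities here and in Appendix~\ref{app:init} add up to at most $n^{-3}+\tau^{-(k-r+1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:PL}}

Write $U=Z_U$, $V=Z_V$, $X=UV^\T$ and $\Delta=X-\Xs$. As above, $(I-P_U)\Delta=(I-P_U)\Delta X^{\star+}\Xs$. Substituting $\Xs=UV^\T-\Delta$ in the last factor gives
\[
\Delta=UH_V^\T+H_UV^\T-(I-P_U)\Delta X^{\star+}\Delta,\qquad
H_V^\T=U^+\Delta,\quad H_U=(I-P_U)\Delta X^{\star+}U .
\]
Here $\|U^+\|^2\le2/\gamma$. To bound $X^{\star+}U$, note that
\[
(UU^\T)^2=U(Z^\T DZ)U^\T+XX^\T\preceq2\gamma UU^\T+XX^\T .
\]
Let $x=(X^{\star+})^\T y$ for a unit vector $y$. Then $\|x\|\le1/\sigma_r$ and $\|X^\T x\|\le2$. By Cauchy--Schwarz, $u=\|U^\T x\|^2$ satisfies $u^2\le\sigma_r^{-2}(2\gamma u+4)$. So $u\le4/\sigma_r\le1/\gamma$, and $\|H_U\|_F^2+\|H_V\|_F^2\le3\|\Delta\|_F^2/\gamma$.

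Pair the decomposition of $\Delta$ with $p^{-1}\mathcal P_\Omega(\Delta)$ to get
\[
2f\le\sqrt{3/\gamma}\,\|\nabla f\|_F\|\Delta\|_F+\frac{\|\Delta\|_F^3}{p\sigma_r}
\le\sqrt{12f/\gamma}\,\|\nabla f\|_F+f .
\]
Rearranging proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Work on the event of Lemma~\ref{lem:arrive} and write $f_j=f(Z^j)$. Then $\sqrt{f_{j_0}}\le e^{CL-c_2L/4}$. Choose $c_2$ so large that
\[
2\sqrt{f_{j_0}}\le\min(\gamma,p\sigma_r/4),\qquad14\sqrt{f_{j_0}/\gamma}\le e^{-C_0L}.
\]
Suppose $Z^{j_0},\dots,Z^j$ lie within $e^{-C_0L}$ of $Z^{j_0}$. The descent lemma applies at these points, so $\|X^j-\Xs\|_F\le2\sqrt{f_j}\le p\sigma_r/4$. Lemma~\ref{lem:PL} then gives
\[
f_{j+1}\le f_j-\tfrac\eta2\|\nabla f(Z^j)\|_F^2\le(1-\eta\gamma/24)f_j,\qquad
\|Z^{j+1}-Z^j\|_F\le\frac{14}{\sqrt\gamma}\big(\sqrt{f_j}-\sqrt{f_{j+1}}\big).
\]
The second bound telescopes, so $Z^{j+1}$ lies in the same ball. By induction, for all $j\ge j_0$,
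\[
\|X^j-\Xs\|_F\le2\sqrt{f_j}\le\gamma\,(1-\eta\gamma/24)^{(j-j_0)/2}.
\]
This is the claimed bound. \qed

\begin{thebibliography}{99}\small
\bibitem{BM} S.~Burer and R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math.\ Program.}, 2003.
\bibitem{CLY} J.-F.~Cai, X.~Lu, and J.~You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{CR} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found.\ Comput.\ Math.}, 2009.
\bibitem{CT} E.~Cand\`es and T.~Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans.\ Inf.\ Theory}, 2010.
\bibitem{CLM} J.~Chen, X.~Li, and Z.~Ma. Nonconvex matrix completion with linearly parameterized factors. arXiv:2003.13153.
\bibitem{CLL} J.~Chen, D.~Liu, and X.~Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. \emph{IEEE Trans.\ Inf.\ Theory}, 2020.
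\bibitem{CW} Y.~Chen and M.~Wainwright. Fast low-rank estimation by projected gradient descent. arXiv:1509.03025.
\bibitem{DHL} S.~Du, W.~Hu, and J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{Fuk} K.~Fukumizu. Effect of batch learning in multilayer neural networks. \emph{ICONIP}, 1998.
\bibitem{GLM} R.~Ge, J.~Lee, and T.~Ma. Matrix completion has no spurious local minimum. \emph{NeurIPS}, 2016.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson, and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{HW} M.~Hardt and M.~Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014.
\bibitem{H1} E.~Hariri. Optimal matrix completion. arXiv:2611.40571.
\bibitem{H2} E.~Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{JN} P.~Jain and P.~Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015.
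\bibitem{KC} D.~Kim and H.~W.~Chung. Rank-1 matrix completion with gradient descent and small random initialization. \emph{NeurIPS}, 2023.
\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 1970.
\bibitem{Lev} N.~Levinson. The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Math.\ J.}, 1948.
\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found.\ Comput.\ Math.}, 2020.
\bibitem{MF} J.~Ma and S.~Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. \emph{COLT}, 2024.
\bibitem{MS} J.~Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J.\ Funct.\ Anal.}, 2012.
\bibitem{Saxe} A.~Saxe, J.~McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
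\bibitem{SZ} D.~St\"oger and Y.~Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. \emph{COLT}, 2025.
\bibitem{SL} R.~Sun and Z.-Q.~Luo. Guaranteed matrix completion via non-convex factorization. \emph{IEEE Trans.\ Inf.\ Theory}, 2016.
\bibitem{Tar} S.~Tarmoun, G.~Fran\c{c}a, B.~Haeffele, and R.~Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. \emph{ICML}, 2021.
\bibitem{XDD} N.~Xiong, L.~Ding, and S.~Du. How over-parameterization slows down gradient descent in matrix sensing. \emph{ICLR}, 2024.
\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\bibitem{ZL} Q.~Zheng and J.~Lafferty. Convergence analysis for rectangular matrix completion using Burer-Monteiro factorization and gradient descent. arXiv:1605.07051.
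\end{thebibliography}

\end{document}
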